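\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large\textbf{Identifying the Effects of Several Continuous Treatments with Targeting Instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents choose the doses of $d$ continuous treatments by maximizing a smooth concave objective. Their utility and outcome functions may have infinite-dimensional heterogeneity and may be arbitrarily dependent. A randomized instrument combines linear subsidies with large support and a convex penalty of varying intensity. Under a moment condition, we show that any $d+1$ distinct intensities, however weak, point-identify the population distribution of the potential outcome at every dose. If the payment schedule is known and a lump sum is also randomized, the result extends to smooth convex preferences with income effects. When preferences are richly heterogeneous, $d$ intensities are not enough. For $d\geq2$ the design then offers no local treatment effect as a substitute: a bounded contrast between interior doses that holds one treatment fixed is identified only if it is the same for all agents. With $d$ or fewer intensities, no nonzero contrast of this kind is identified.
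\end{abstract}

\section*{Introduction}

Many treatments come in doses, and people often choose several doses at once. A farmer picks quantities of fertilizer and water, and a student decides how many hours to give each subject. An experimenter can seldom dictate such choices. She can randomize incentives, but her subjects differ in how strongly they respond and in whether they regard two treatments as substitutes or complements. These differences are likely to be related to their returns.

\citet{LS} study finitely many unordered treatments in an additive random-utility model (ARUM), with instrument values that \emph{target} particular treatments. They identify counterfactual averages for various complier groups. As these groups generally differ across treatments, they bound treatment effects by restricting selection on outcomes. They leave continuous treatments as an open direction.

The continuous case has a well-known obstacle. \citet{IN} identify the population dose-response function when the first stage is monotone in a scalar unobservable. For jointly determined variables, the existence of such control variables is a strong restriction \citep{BM}. \citet{Kasy} proposed an argument that allowed unrestricted first-stage heterogeneity, but it does not hold in that generality \citep{HHKM}. More recent work restricts the dependence between outcomes and selection \citep{CFHW}, requires the model to be invertible in its unobservables \citep{Gunsilius}, or identifies compliance-weighted averages in the tradition of \citet{AGI}, as in \citet{LACE}. With several treatments, even weighted averages are hard to interpret, since instrumental variable estimands mix the effects of different treatments \citep{KLM,BS}.

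This paper shows that targeting instruments remove the obstacle. Agent $i$ chooses a vector $t$ of $d$ doses to maximize
\[
u_i(t)+x\cdot t-bK(t).
\]
The instrument is $z=(x,b)$, and $K$ is a strongly convex function that the analyst need not know. The ratio $x/b$ determines the dose that the incentive targets. The \emph{intensity} $b$ determines how costly it is to miss the target. We assume that the objective is smooth and concave, that its Hessian satisfies a moment condition, and that $x$ has large support. The outcome function $Y_i(\cdot)$ is continuous and may depend on $u_i$ in any way. We obtain four results.

First, any $d+1$ distinct intensities identify the distribution of $Y_i(t)$ in the whole population, for every $t$ (Theorem~\ref{th:main}). These are the distributions that an experiment with perfect compliance would reveal. The estimand is a Wald ratio in which first differences are replaced by differences of order $d$.

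Second, additive utility is not essential. If the incentives are known payments that include a randomized lump sum, the conclusion holds for smooth convex preferences over doses and money. The payment may then also affect the outcome directly (Theorem~\ref{th:income}).

Third, the number $d+1$ is exact. In a richly heterogeneous population, $d$ intensities do not suffice. Neither does any other choice of $d$ regular $d$-parameter families of incentive schedules (Theorem~\ref{th:lower}).

Fourth, in such a population and for $d\geq2$, our design identifies \emph{only} population effects. Consider any average of individual contrasts between interior doses that has bounded weights and holds at least one treatment fixed. If it is identified, then almost all agents must be given the same contrast (Theorem~\ref{th:nolate}). The design therefore identifies all such population effects when it has $d+1$ intensities, and no such effect for any group when it has fewer. This reverses the familiar ranking in which local effects are easier to identify than population effects.

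The positive results have a short explanation. Fix $b$ and pool the data over $x$ with equal weights. Agent $i$ is then observed at dose $t$ with a weight equal to a Jacobian determinant. This weight varies across agents, which causes selection bias. But it is a polynomial of degree $d$ in $b$, and its leading coefficient is the same for everyone. A difference of order $d$ isolates that coefficient.

Several ingredients come from earlier work. Integrating over a regressor with large support to undo selection is the idea of \citet{Lewbel}. The polynomial Jacobian is the computation behind Steiner's formula in convex geometry \citep{Schneider,CH}. Extrapolating in a design parameter recalls the SIMEX method of \citet{CS}. \citet{BKLN} study scalar choices from nonlinear budget sets under general heterogeneity. Our negative results use the duality between identified parameters and linear combinations of response types, which \citet{NPS} and \citet{Goff} develop in other settings. We are not aware of earlier statements of the four results for a vector of continuous treatments.

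Section~\ref{sec:frame} sets up the model, and Section~\ref{sec:target} introduces the instruments. Section~\ref{sec:id} gives the identification results and Section~\ref{sec:nonid} their converses. All proofs are in the Appendices.

\section{The Framework}\label{sec:frame}

The set of doses $\cT\subset\R^d$ is compact and convex, with nonempty interior $\cT^\circ$. The $k$th coordinate of $t\in\cT$ is the dose of treatment $k$. We observe independent and identically distributed draws of an outcome $Y_i$, a dose $T_i$, and an instrument $Z_i\in\cZ$. Any covariates are conditioned on. We write $C^2(\cT)$ for the twice continuously differentiable functions with their usual norm. Gradients and Hessians are taken in $t$ unless stated otherwise.

\begin{assumption}[Concave ARUM]\label{as:arum}
Potential treatments are
\[
T_i(z)=\arg\max_{t\in\cT}\,\{U_z(t)+u_i(t)\},
\]
where $U_z\in C^2(\cT)$ is common to all agents and $u_i$ is a random element of $C^2(\cT)$. The Hessian of $U_z+u_i$ is negative definite on $\cT$ for every $z$ and $i$.
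\end{assumption}

We write $S_i(t)=-\nabla^2u_i(t)$. Corner solutions are allowed. Agents may also value the incentive differently: if $i$ maximizes $\gamma_iU_z+u_i$ with $\gamma_i>0$, we simply divide $u_i$ by $\gamma_i$.

\begin{assumption}[Valid instruments]\label{as:valid}
Potential outcomes $t\mapsto Y_i(t)$ are continuous and do not depend on $z$. The instrument $Z_i$ is independent of $(u_i,Y_i(\cdot))$. We observe $T_i=T_i(Z_i)$ and $Y_i=Y_i(T_i)$.
\end{assumption}

By \emph{the data} we mean the distributions of $(Y_i(T_i(z)),T_i(z))$ for $z\in\cZ$. These are the distributions of $(Y_i,T_i)$ given $Z_i=z$, and we denote the corresponding expectations by $\E[\,\cdot\mid z]$.

\section{Targeting}\label{sec:target}

Under the universal targeting assumption of \citet{LS}, an instrument value raises the mean utility of a single treatment. With a continuum of doses, it is natural to let the incentive peak at one dose and decline smoothly away from it.

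\begin{assumption}[Targets and intensities]\label{as:target}
$\cZ=\R^d\times\cB$ for a nonempty set of intensities $\cB\subset[0,\infty)$, and
\begin{equation}\label{eq:design}
U_{x,b}(t)=x\cdot t-bK(t).
\end{equation}
The function $K\in C^2(\cT)$ has a positive definite Hessian $H(t)$.
\end{assumption}

If $b>0$ and $\nabla K(\tau)=x/b$, then $U_{x,b}$ is maximal at $\tau$. We say that $(x,b)$ \emph{targets $\tau$ with intensity $b$}. The analyst observes $x$ and $b$, but need not know $K$.

\begin{example}[A penalty for missing a prescribed dose]\label{ex:quad}
Let $K(t)=|t|^2/2$ and $x=b\tau$. Up to a constant, $U_{x,b}(t)=-b|t-\tau|^2/2$. The experimenter prescribes $\tau$ and reduces a reward according to the squared deviation. Perfect compliance corresponds to the limit $b\to\infty$, which we never use. \qed
\end{example}

At an interior choice, $\partial T_i/\partial x=(S_i+bH)^{-1}$. A subsidy for one treatment can thus raise the dose of another for some agents and lower it for others. The ranks of agents in the distribution of doses can also change with the instrument. The next lemma summarizes what remains of this heterogeneity once we pool over $x$.

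\begin{lemma}[Pooling over targets]\label{lem:pool}
Under Assumptions~\ref{as:arum} and~\ref{as:target}, for every agent $i$, every $b\in\cB$, and every bounded Borel function $\varphi$,
\begin{multline}\label{eq:pool}
\int_{\R^d}\varphi(T_i(x,b),x)\,\one\{T_i(x,b)\in\cT^\circ\}\,dx\\
=\int_{\cT^\circ}\varphi\big(t,\,b\nabla K(t)-\nabla u_i(t)\big)\det\big(S_i(t)+bH(t)\big)\,dt .
\end{multline}
\end{lemma}

Every agent takes the interior dose $t$ under exactly one value of $x$. Those whose utility is strongly curved at $t$ stay near it over a wider range of subsidies, so they are overrepresented there. Large support alone does not eliminate selection.

\section{Identification}\label{sec:id}

\subsection{A Wald Ratio of Order $d$}

Let $g$ be a bounded continuous function of the outcome. Define $\bar E_b(t;g)$ as the continuous density on $\cT^\circ$, when it exists, of the signed measure
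\[
A\mapsto\int_{\R^d}\E\big[g(Y_i)\one\{T_i\in A\}\mid x,b\big]\,dx ,
\]
and let $P_b(t)=\bar E_b(t;1)$. Both are determined by the data. They are pooled analogues of the conditional average outcomes and generalized propensity scores of \citet{LS}.

For distinct intensities $b_0,\dots,b_d$, define
\[
\lambda_j=\prod_{k\neq j}\frac{1}{b_j-b_k},\qquad j=0,\dots,d.
\]
By Lagrange interpolation, the sum $\sum_j\lambda_j\Pi(b_j)$ is the coefficient of $b^d$ in any polynomial $\Pi$ of degree at most $d$. In particular,
\begin{equation}\label{eq:lead}
\sum_{j=0}^d\lambda_j\det(S+b_jH)=\det H\qquad\text{for all $d\times d$ matrices $S$ and $H$.}
\end{equation}

\begin{theorem}[Identification with $d+1$ intensities]\label{th:main}
Let Assumptions~\ref{as:arum}--\ref{as:target} hold, with $\E\sup_t\|S_i(t)\|^d<\infty$. Suppose that $\cB$ contains distinct values $b_0,\dots,b_d$. Then the densities above exist, and for every $t\in\cT^\circ$ and every bounded continuous $g$,
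\begin{equation}\label{eq:wald}
\E\,g(Y_i(t))=\frac{\sum_{j=0}^d\lambda_j\,\bar E_{b_j}(t;g)}{\sum_{j=0}^d\lambda_j\,P_{b_j}(t)}.
\end{equation}
The denominator equals $\det H(t)>0$. Consequently, the distribution of $Y_i(t)$ is point-identified for every $t\in\cT$.
\end{theorem}

The theorem gives the quantile dose-response surfaces and, when means exist, the average one. It therefore gives the average effect of each treatment with the others held fixed, as well as their average interactions.

\medskip\noindent\textbf{Example~\ref{ex:quad} continued.}
Take $d=2$ and $\cB=\{1,2,3\}$. At intensity $b$, agent $i$ is observed at $t$ with weight $\det S_i(t)+b\operatorname{tr}S_i(t)+b^2$. The second difference in $b$ removes both individual terms, and
\[
\E\,g(Y_i(t))=\tfrac12\bar E_1(t;g)-\bar E_2(t;g)+\tfrac12\bar E_3(t;g).
\]

\medskip
The model has testable implications. The numerator of \eqref{eq:wald} must be nonnegative whenever $g$ is. If there are more than $d+1$ intensities, then $b\mapsto\bar E_b(t;g)$ must also agree with a polynomial of degree at most $d$.

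The analyst does not need to know which functions of the doses are subsidized.

\begin{corollary}[Unknown coefficients on all instruments]\label{cor:h}
Suppose that $U_{x,b}(t)=x\cdot h(t)-bK(t)$, where $K$ and the $C^1$ diffeomorphism $h$ are both unknown. If the conditions of Theorem~\ref{th:main} hold in the coordinates $s=h(t)$, then \eqref{eq:wald} holds in the original coordinates.
\end{corollary}

This is the continuous version of a multinomial choice model in which $d+1$ instruments enter linearly, with unknown alternative-specific coefficients.

\subsection{Bounded Subsidies}

Formula \eqref{eq:pool} involves only the subsidies $b\nabla K(t)-\nabla u_i(t)$. If marginal utilities are uniformly bounded, a bounded range of $x$ is enough. When $K$ is known, the data also reveal how much of the population a given range covers.

\begin{corollary}[Limited support and estimation]\label{cor:bounded}
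Let the conditions of Theorem~\ref{th:main} hold, with $K$ known and outcomes in $[0,1]$. Suppose that data are available only for $x$ in a Borel set $\cX$, and let
\[
D(t)=\{p\in\R^d:\ b_j\nabla K(t)-p\in\cX\text{ for }j=0,\dots,d\}.
\]
\begin{enumerate}
\item[(i)] For almost every $t$, the quantities
\[
\rho(t)=\Pr\big(\nabla u_i(t)\in D(t)\big)\quad\text{and}\quad L(t)=\E\big[Y_i(t)\one\{\nabla u_i(t)\in D(t)\}\big]
\]
are identified, and $L(t)\leq\E Y_i(t)\leq L(t)+1-\rho(t)$.
\item[(ii)] Suppose that $\nabla u_i(t)\in D(t)$ for all $i$ and $t$. Let $Z_i=(X_i,b_{J_i})$, where $(X_i,J_i)$ has a known density $\pi_j(x)$ that is bounded away from zero on $\cX\times\{0,\dots,d\}$. For a bounded Borel function $\varphi$, define
\[
W_i=\frac{\lambda_{J_i}\,\varphi(T_i)\,Y_i}{\pi_{J_i}(X_i)\det H(T_i)}\,\one\{T_i\in\cT^\circ\}.
\]
The mean of $W_i$ in a sample of size $N$ is unbiased and $\sqrt N$-consistent for $\int_{\cT}\varphi(t)\,\E Y_i(t)\,dt$.
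\end{enumerate}
\end{corollary}

\subsection{Income Effects}

Monetary incentives raise two concerns. Utility may not be linear in money, and the money may itself change the outcome. Randomizing a lump sum deals with both.

Let the instrument be $z=(m,x,b)\in\R\times\R^d\times\cB$. An agent who chooses $t$ receives the payment
\[
c_z(t)=m+x\cdot t-bK(t),
\]
where $K\in C^2(\cT)$ is known and has a positive definite Hessian $H$. She maximizes $v_i(t,c_z(t))$ over $\cT$. We observe her dose $T_i$, her payment $C_i$, and her outcome $Y_i=Y_i(T_i,C_i)$.

We take $v_i$ to be twice continuously differentiable and quasi-concave on $\cT\times\R$, with $\partial_cv_i>0$. Near any point $(t,c)\in\cT^\circ\times\R$, the indifference surface through that point is then the graph of a convex function of the dose. Let $S_i(t,c)$ be the Hessian of this function at $t$.

\begin{theorem}[Identification under convex preferences]\label{th:income}
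In this setting, suppose that $Y_i(\cdot,\cdot)$ is continuous and that $Z_i$ is independent of $(v_i,Y_i(\cdot,\cdot))$. Suppose that the supremum of $\|S_i\|^d$ over each compact subset of $\cT^\circ\times\R$ has finite expectation, and that $\cB$ contains distinct positive values $b_0,\dots,b_d$. Then for every bounded continuous $g$ and every continuous $\varphi$ with compact support in $\cT^\circ\times\R$,
\begin{multline}\label{eq:income}
\sum_{j=0}^d\lambda_j\iint\E\big[g(Y_i)\varphi(T_i,C_i)\mid m,x,b_j\big]\,dm\,dx\\
=\iint\varphi(t,c)\det H(t)\;\E\,g(Y_i(t,c))\,dt\,dc .
\end{multline}
Consequently, the distribution of $Y_i(t,c)$ is point-identified for every $(t,c)\in\cT\times\R$.
\end{theorem}

The behavioral content of this theorem is the maximization of smooth convex preferences. It uses no additive representation of utility, and it separates the effect of the doses from the effect of the payment.

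\section{The Limits of Identification}\label{sec:nonid}

We return to the ARUM. Fewer intensities can suffice in special populations. For instance, one intensity is enough if $S_i(t)$ is the same for all agents. We now exclude such cases.

\begin{assumption}[Rich heterogeneity]\label{as:rich}
$u_i(t)=w_i(t)+a_i\cdot t$, where $a_i$ is independent of $w_i$ and has a continuous positive density $f$ on $\R^d$. The support of the distribution $Q$ of $w_i$ is a bounded subset of $C^2(\cT)$ with nonempty interior.
\end{assumption}

The support of $Q$ may be an arbitrarily small ball around a strictly concave quadratic. Thus the assumption asks for variation in curvature in every direction, but the variation can be slight.

In this section, outcomes lie in $[0,1]$. We also grant the analyst knowledge of all the functions $U_z$ and of the distribution of $u_i$, which only strengthens the negative results. A parameter is \emph{identified} if it takes the same value in any two populations that share these known objects, satisfy Assumption~\ref{as:valid}, and generate the same data.

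\subsection{Fewer than $d+1$ Intensities}

\begin{theorem}[Necessity of $d+1$]\label{th:lower}
Let Assumptions~\ref{as:arum}, \ref{as:valid}, and~\ref{as:rich} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:target} with $|\cB|\leq d$, the parameter $\int\E Y_i(t)\,\Lambda(dt)$ is not identified for any nonzero finite signed measure $\Lambda$ on $\cT^\circ$.
\item[(ii)] Let instead $\cZ=\{1,\dots,n\}\times\R^d$ with $n\leq d$. Let $U_{j,x}$ be any schedules whose gradients and Hessians are jointly continuous in $(t,x)$, and such that $x\mapsto\nabla U_{j,x}(t)$ is one-to-one for each $j$ and $t$. Then the doses at which $\E Y_i(t)$ is not identified are dense in $\cT$.
\end{enumerate}
\end{theorem}

Part (ii) shows that changing the shape of the incentives cannot lower the count. It rests on an algebraic fact, Lemma~\ref{lem:alg} below: an identity like \eqref{eq:lead} needs at least $d+1$ terms, whatever symmetric matrices replace $b_jH$.

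Part (i) also shows that $d+1$ cannot be lowered in Theorem~\ref{th:income}. An ARUM with concave $u_i$, and with outcomes that do not depend on the payment, is a special case of that model in which the lump sum has no effect.

\subsection{Local Treatment Effects}

When a population effect is not identified, the usual recourse is an effect for compliers. With one continuous treatment, such an effect is available from two values of the subsidy \citep{AGI}. With several treatments, we would like an effect of some of them that is not contaminated by changes in another.

\begin{definition}[Contrasts]\label{def:contrast}
Fix a compact set $\cT_0\subset\cT^\circ$. A \emph{contrast} assigns measurably to each utility function $u$ a signed measure $\nu_u$ on $\cT_0$, with total variation bounded uniformly in $u$. Its value is
\[
\theta(\nu)=\E\int Y_i(t)\,\nu_{u_i}(dt).
\]
It \emph{holds treatment $k$ fixed} if $\int\zeta(t_k)\,\nu_u(dt)=0$ for every $u$ and every continuous function $\zeta$.
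\end{definition}

The last condition says that an agent contributes nothing to $\theta(\nu)$ if her outcome depends only on treatment $k$. The leading example is
\[
\nu_u=\one\{u\in C\}\,(\delta_{t'}-\delta_t),\qquad t'_k=t_k,
\]
where $\delta_t$ is the unit mass at $t$. Then $\theta(\nu)/\Pr(u_i\in C)$ is the average effect of moving from $t$ to $t'$ in the group $C$, which can be any group defined by its responses to the instruments. The definition also lets doses and weights vary across agents. It allows negative weights, and weights that depend on the distribution of $u_i$.

\begin{theorem}[Only population effects are identified]\label{th:nolate}
Let $d\geq2$ and let Assumptions~\ref{as:arum}--\ref{as:rich} hold, with $\cB$ finite or infinite. Let $\nu$ be a contrast that holds some treatment fixed.
\begin{enumerate}
\item[(i)] If $|\cB|\leq d$, then $\theta(\nu)$ is identified if and only if $\nu_{u_i}=0$ almost surely.
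\item[(ii)] If $|\cB|\geq d+1$, then $\theta(\nu)$ is identified if and only if there is a single signed measure $\Lambda$ such that $\nu_{u_i}=\Lambda$ almost surely.
\end{enumerate}
\end{theorem}

The case $\cB=\{0\}$ is the standard design with one price instrument per treatment. By part (i), even prices with full support identify no nonzero contrast that holds a treatment fixed.

To illustrate part (ii), take two distinct interior doses that agree in one coordinate. The average effect of moving between them is identified for the whole population. It is not identified for any response group whose share is strictly between zero and one. The reason is that the design distinguishes agents at dose $t$ only by the derivatives of their utility at $t$. Under rich heterogeneity, a group defined in this way at $t$ cannot be matched with a group defined in this way at $t'$, except for the whole population.

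The theorem concerns the design \eqref{eq:design} and interior doses. At the boundary of $\cT$, a large subsidy can hold a treatment fixed simply by driving it to its maximum.

\section*{Concluding Remarks}

With $d$ continuous treatments, varying the intensity of an incentive as well as its target can substitute for perfect compliance. Under concavity, large support, and rich heterogeneity, this takes exactly $d+1$ intensities. For $d\geq2$, an experimenter who uses fewer cannot fall back on a local effect of the kind in Definition~\ref{def:contrast}.

Our results are mainly about identification. The weights $\lambda_j$ are of order $\delta^{-d}$ when the intensities are spaced $\delta$ apart, so weak variation or many treatments will make estimates noisy. We have not studied the efficient choice of intensities. Two other questions remain open: how to treat nonconcave objectives, under which some agents skip doses, and how to treat instruments that enter utility in a completely unknown way.

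\appendix

\section{Proofs for Sections~\ref{sec:target} and~\ref{sec:id}}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $\xi(t)=b\nabla K(t)-\nabla u_i(t)$. The objective is strictly concave, so for $t\in\cT^\circ$ we have $T_i(x,b)=t$ if and only if $x=\xi(t)$. Hence $\xi$ is a bijection from $\cT^\circ$ onto $\{x:T_i(x,b)\in\cT^\circ\}$. It is $C^1$, and its Jacobian matrix $S_i(t)+bH(t)$ is positive definite. Equation \eqref{eq:pool} is the change of variables $x=\xi(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:pool} to each agent, with $\varphi(t,x)=g(Y_i(t))\one\{t\in A\}$ for a Borel set $A\subset\cT^\circ$, and take expectations. The moment condition justifies Fubini's theorem, and Assumption~\ref{as:valid} gives
\[
\int\E\big[g(Y_i)\one\{T_i\in A\}\mid x,b\big]dx
=\int_A\E\big[g(Y_i(t))\det(S_i(t)+bH(t))\big]dt .
\]
The integrand on the right is continuous in $t$ by dominated convergence. Therefore
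\[
\bar E_b(t;g)=\E\big[g(Y_i(t))\det(S_i(t)+bH(t))\big].
\]
By \eqref{eq:lead}, $\sum_j\lambda_j\bar E_{b_j}(t;g)=\det H(t)\,\E g(Y_i(t))$. Taking $g=1$ gives the denominator, and \eqref{eq:wald} follows.

The function $t\mapsto\E g(Y_i(t))$ is continuous on $\cT$, and $\cT^\circ$ is dense in $\cT$. This function is thus identified on all of $\cT$. Expectations of bounded continuous functions determine a distribution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:h}]
Theorem~\ref{th:main} applies to the treatment $h(T_i)$. The pooled densities of $T_i$ at $t$ equal those of $h(T_i)$ at $h(t)$, multiplied by $|\det Dh(t)|>0$. This factor depends on neither $b$ nor $g$, so it cancels in \eqref{eq:wald}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
(i) Apply Lemma~\ref{lem:pool} at intensity $b_j$ to the function
\[
(t,x)\mapsto Y_i(t)\,\one\{t\in A\}\,\one\{b_j\nabla K(t)-x\in D(t)\}/\det H(t).
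\]
It vanishes unless $x\in\cX$. The expectation of the left side of \eqref{eq:pool} is therefore known from the available data. On the right side, the last indicator becomes $\one\{\nabla u_i(t)\in D(t)\}$, which does not depend on $j$. Summing with weights $\lambda_j$ and using \eqref{eq:lead} identifies $\int_AL(t)\,dt$ for every Borel $A\subset\cT^\circ$. Replacing $Y_i(t)$ by $1$ identifies $\int_A\rho(t)\,dt$. The bounds follow from $0\leq Y_i(t)\leq1$.

(ii) An interior choice can only occur when $X_i\in\cX$, so $W_i$ is bounded. Condition on $(u_i,Y_i(\cdot))$ and integrate over $Z_i$. By Lemma~\ref{lem:pool} and \eqref{eq:lead}, the result is
\[
\sum_j\lambda_j\int_{\cT^\circ}\varphi(t)Y_i(t)\frac{\det(S_i(t)+b_jH(t))}{\det H(t)}\,dt=\int_{\cT}\varphi(t)Y_i(t)\,dt .
\]
The $W_i$ are thus bounded, independent, and identically distributed, with the stated mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:income}]
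Fix $i$ and $b>0$. The optimal dose exists by compactness. It is unique: if two doses were optimal, their midpoint would yield strictly more than the average payment, and would be strictly better by quasi-concavity and monotonicity in $c$.

Let $\sigma=\nabla v_i/\partial_cv_i$, a column vector. If the agent chooses $(t,c)\in\cT^\circ\times\R$, the first-order condition and the budget equation give
\begin{equation}\label{eq:Psi}
x=b\nabla K(t)-\sigma(t,c),\qquad m=c-x\cdot t+bK(t).
\end{equation}
Conversely, suppose that \eqref{eq:Psi} holds. Take $t'\neq t$ and $c'=c_z(t')$. Strict concavity of $c_z$ gives $c'-c<-\sigma(t,c)\cdot(t'-t)$. If $v_i(t',c')\geq v_i(t,c)$, quasi-concavity would give $\sigma(t,c)\cdot(t'-t)+c'-c\geq0$, a contradiction. So $(t,c)$ is chosen. Equation \eqref{eq:Psi} therefore defines a $C^1$ bijection from $\cT^\circ\times\R$ onto the set of $(x,m)$ under which the choice is interior.

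To compute its Jacobian, write $\sigma_t$ and $\sigma_c$ for the partial derivatives of $\sigma$. Differentiating \eqref{eq:Psi} gives
\[
dx=(bH-\sigma_t)\,dt-\sigma_c\,dc,\qquad dm+t\cdot dx=\sigma\cdot dt+dc .
\]
After a row operation, the Jacobian determinant is
\[
\det\begin{pmatrix}bH-\sigma_t&-\sigma_c\\ \sigma^\top&1\end{pmatrix}=\det\big(bH-\sigma_t+\sigma_c\sigma^\top\big).
\]
An indifference surface $c=I(t)$ satisfies $\nabla I(t)=-\sigma(t,I(t))$. Its Hessian is thus $S_i(t,c)=-\sigma_t+\sigma_c\sigma^\top$, which is positive semidefinite. The Jacobian determinant is $\det(S_i(t,c)+bH(t))>0$.

Changing variables and taking expectations, we obtain
\begin{multline*}
\iint\E\big[g(Y_i)\varphi(T_i,C_i)\mid m,x,b\big]dm\,dx\\
=\iint\varphi(t,c)\,\E\big[g(Y_i(t,c))\det(S_i(t,c)+bH(t))\big]dt\,dc ,
\end{multline*}
where the moment condition justifies Fubini's theorem. Now \eqref{eq:lead} yields \eqref{eq:income}. The function $(t,c)\mapsto\E g(Y_i(t,c))$ is continuous and $\varphi$ is arbitrary, so this function is identified on $\cT^\circ\times\R$, and by continuity on $\cT\times\R$.
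\end{proof}

\section{Proofs for Section~\ref{sec:nonid}}

Write $S_w(t)=-\nabla^2w(t)$, so that $S_i(t)=S_{w_i}(t)$. Let $\cO$ be a nonempty open subset of the support of $Q$. We repeatedly use the following consequence of Assumption~\ref{as:rich}:
\begin{equation}\label{eq:rich}
\text{if $\Pi$ is a polynomial on symmetric matrices and $\Pi(S_i(t))=0$ a.s., then $\Pi=0$.}
\end{equation}
Indeed, by continuity $\Pi(S_w(t))=0$ for all $w\in\cO$. Adding small quadratic functions to $w$ shows that $\Pi$ vanishes on an open set.

\subsection{Two Lemmata}

The first lemma constructs populations that generate the same joint distribution of outcomes and doses.

\begin{lemma}[Observationally equivalent populations]\label{lem:equiv}
Let Assumptions~\ref{as:arum} and~\ref{as:rich} hold. Let $r(t,p,w)$, defined for $w$ in the support of $Q$, be bounded, measurable, and continuous in $(t,p)$. Suppose that it vanishes for $(t,p)$ outside a compact subset of $\cT^\circ\times\R^d$, and that
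\begin{equation}\label{eq:orth}
\E\Big[r\big(t,-\nabla U_z(t),w_i\big)\det\big(S_i(t)-\nabla^2U_z(t)\big)\Big]=0\quad\text{for all }z\in\cZ,\ t\in\cT^\circ .
\end{equation}
Define $\alpha_i(t)=r(t,\nabla u_i(t),w_i)/f(a_i)$. Then there are $\eta>0$ and outcome functions $Y^0_i,Y^1_i$ with values in $[0,1]$ that satisfy Assumption~\ref{as:valid}, generate the same data, and have
\[
\E\big[Y^1_i(t)-Y^0_i(t)\mid w_i,a_i\big]=\eta\,\alpha_i(t).
\]
\end{lemma}

\begin{proof}
If $\alpha_i(t)\neq0$, then $a_i=\nabla u_i(t)-\nabla w_i(t)$ lies in a fixed compact set, on which $f$ is bounded away from zero. So $\alpha_i(t)$ is uniformly bounded. It is also continuous in $t$ and zero on the boundary of $\cT$. Choose $\eta>0$ with $6\eta|\alpha_i(t)|\leq1/2$.

Let $\varepsilon_i$ be uniform on $[0,1]$, and let $\varepsilon_i$, $(w_i,a_i)$, and $Z_i$ be independent. Set $Y^0_i(t)=\varepsilon_i$. Let $Y^1_i(t)$ be the $\varepsilon_i$-quantile of the density
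\[
y\mapsto1+6\eta\,\alpha_i(t)(2y-1),\qquad y\in[0,1].
\]
This density is at least $1/2$, so $Y_i^1(t)$ is continuous in $t$. Its mean is $1/2+\eta\alpha_i(t)$.

The density is affine in $\alpha_i(t)$. The two populations therefore generate the same data if
\begin{equation}\label{eq:null}
\E\big[\alpha_i(T_i(z))\one\{T_i(z)\in A\}\big]=0\quad\text{for all $z$ and all Borel }A\subset\cT^\circ .
\end{equation}
Given $w_i$, the agent chooses $t\in\cT^\circ$ if and only if $a_i=-\nabla U_z(t)-\nabla w_i(t)$. In that case $\nabla u_i(t)=-\nabla U_z(t)$. We change variables from $a_i$ to $t$, as in Lemma~\ref{lem:pool}. The density $f$ cancels, and the left side of \eqref{eq:null} becomes the integral over $A$ of the left side of \eqref{eq:orth}. It is zero.
\end{proof}

\begin{lemma}[Sums of determinants]\label{lem:alg}
Let $B_1,\dots,B_n$ be real symmetric $d\times d$ matrices and $c_1,\dots,c_n$ real numbers. If $\sum_{j=1}^nc_j\det(S+B_j)=1$ for every symmetric $S$, then $n\geq d+1$.
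\end{lemma}

\begin{proof}
We use induction on $d$, with the empty determinant equal to one. Clearly $n\geq1$, which settles the case $d=0$.

Let $d\geq1$. Merging equal matrices can only reduce $n$, so we may assume that the $B_j$ are distinct. Translating $S$, we may assume that $B_n=0$. The quadratic forms of $B_1,\dots,B_{n-1}$ are then nonzero, so there is a unit vector at which none of them vanishes. After an orthogonal change of basis, this is the first coordinate vector. For $j<n$ we can write
\[
B_j=\begin{pmatrix}\beta_j&y_j^\top\\ y_j&A_j\end{pmatrix},\qquad\beta_j\neq0 .
\]
Take $S=\left(\begin{smallmatrix}0&0\\0&R\end{smallmatrix}\right)$, where $R$ is any symmetric matrix of size $d-1$. The $n$th determinant vanishes, and the Schur complement formula gives
\[
\sum_{j=1}^{n-1}c_j\beta_j\det\big(R+A_j-y_jy_j^\top/\beta_j\big)=1 .
\]
By the induction hypothesis, $n-1\geq d$.
\end{proof}

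\subsection{Proof of Theorem~\ref{th:lower}}

Both parts use the same construction. Suppose that on an open set $\mathcal N\subset\cT^\circ\times\R^d$ we have at most $d$ continuous symmetric matrix functions $B_j(t,p)$, with the following properties at each $(t,p)\in\mathcal N$:
\begin{enumerate}
\item[(a)] the polynomials $S\mapsto\det(S+B_j(t,p))$ are linearly independent;
\item[(b)] their span contains $S\mapsto\det(S-\nabla^2U_z(t))$ for every $z$ with $-\nabla U_z(t)=p$.
\end{enumerate}
Let $R(t,p,w)$ be the residual from the $L^2(Q)$ projection of the constant $1$ on the functions $w\mapsto\det(S_w(t)+B_j(t,p))$. If there are no such functions, $R=1$.

Their Gram matrix is continuous in $(t,p)$, and it is invertible by (a) and \eqref{eq:rich}. Hence $R$ is continuous in $(t,p)$, and it is bounded when $(t,p)$ ranges over a compact subset of $\mathcal N$. By Lemma~\ref{lem:alg} and \eqref{eq:rich}, the residual is not almost surely zero. Therefore
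\[
\bar R(t,p):=\E R(t,p,w_i)=\E R(t,p,w_i)^2>0 ,
\]
and $\bar R$ is continuous.

Let $\varphi$ be continuous with compact support in $\mathcal N$. By (b), the function $r=\varphi R$ satisfies \eqref{eq:orth}. Lemma~\ref{lem:equiv} gives two populations with the same data. Integrating over $a_i$ and then over $w_i$ shows that
\begin{equation}\label{eq:shift}
\E Y^1_i(t)-\E Y_i^0(t)=\eta\int\varphi(t,p)\bar R(t,p)\,dp .
\end{equation}

\medskip\noindent\emph{Part (i).}
Take $\mathcal N=\cT^\circ\times\R^d$ and $B_j=b_jH(t)$, where the $b_j$ are the elements of $\cB$. Property (b) is immediate. For (a), restrict the polynomials to $S=sH(t)$. They become $(s+b_j)^d\det H(t)$, and at most $d+1$ such polynomials in $s$ are linearly independent by Vandermonde's formula.

Here $\bar R$ depends only on $t$. Let $\varphi(t,p)=\varphi_1(t)\varphi_2(p)$ with $\int\varphi_2=1$. By \eqref{eq:shift}, the parameter differs across the two populations by $\eta\int\varphi_1\bar R\,d\Lambda$. Since $\bar R$ is positive and continuous and $\Lambda\neq0$, this is nonzero for some $\varphi_1$.

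\medskip\noindent\emph{Part (ii).}
For each $j$, the map $(t,x)\mapsto(t,-\nabla U_{j,x}(t))$ is continuous and one-to-one on $\cT^\circ\times\R^d$. By invariance of domain, it is a homeomorphism onto an open set $D_j\subset\R^{2d}$. On $D_j$, let $B_j(t,p)=-\nabla^2U_{j,x}(t)$, where $(t,x)$ is the preimage of $(t,p)$. This function is continuous.

Let $V\subset\cT^\circ$ be any nonempty open set, and start with $\mathcal N=V\times\R^d$. For $j=1,\dots,n$ in turn, replace $\mathcal N$ by $\mathcal N\cap D_j$ if this intersection is nonempty. At the end, each $D_j$ either contains $\mathcal N$ or is disjoint from it. Discard the indices of the second kind.

Choose a point $(t_0,p_0)\in\mathcal N$ at which the span of the remaining polynomials $\det(S+B_j(t,p))$ has maximal dimension, and select a basis among them. The selected polynomials remain independent near $(t_0,p_0)$. By maximality they also remain a basis. After shrinking $\mathcal N$, properties (a) and (b) hold for them.

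Take $\varphi\geq0$ with $\varphi(t_0,p_0)>0$. By \eqref{eq:shift}, $\E Y_i(t_0)$ is not identified, and $t_0\in V$. \qed

\subsection{Proof of Theorem~\ref{th:nolate}}

The ``if'' statement in (i) is trivial. That in (ii) follows from Theorem~\ref{th:main}, whose moment condition holds under Assumption~\ref{as:rich}.

Now suppose that $\theta(\nu)$ is identified. We will show that $\nu_{u_i}=\Lambda$ almost surely for some $\Lambda$, whatever the set $\cB$. This proves (ii). It also proves (i), since Theorem~\ref{th:lower}(i) then forces $\Lambda=0$ when $|\cB|\leq d$. Relabel the treatments so that $\nu$ holds treatment~$1$ fixed.

Define $e_0,\dots,e_d$ by
\begin{equation}\label{eq:ek}
\det(S+bH(t))=\det H(t)\sum_{k=0}^db^{d-k}e_k(t,S).
\end{equation}
Then $e_0=1$, and $e_k(t,\cdot)$ is a homogeneous polynomial of degree $k$ whose coefficients are continuous in $t$. It is nonzero, as $e_k(t,H(t))=\binom dk$. Let $e(t,w)$ be the column vector with entries $e_k(t,S_w(t))$. The matrix
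\[
G(t)=\E\big[e(t,w_i)e(t,w_i)^\top\big]
\]
is continuous in $t$, and it is invertible by \eqref{eq:rich}.

Write $\nu_{w,a}$ for the measure assigned to the utility function $t\mapsto w(t)+a\cdot t$. For $w$ in the support of $Q$, define a signed Radon measure $M_w$ on $\cT_0\times\R^d$ by
\begin{equation}\label{eq:M}
\int\varphi\,dM_w=\int_{\R^d}\int\varphi\big(t,\nabla w(t)+a\big)\,\nu_{w,a}(dt)\,da .
\end{equation}
The gradients $\nabla w$ and the total variations of $\nu_{w,a}$ are uniformly bounded. The total variation of $M_w$ on the product of $\cT_0$ with a ball is therefore bounded by a constant that depends only on the radius of the ball. We call a measure with this property \emph{translation bounded}.

\medskip\noindent\emph{Step 1: identification restricts how $M_w$ depends on $w$.}
Let $q(w)$ be bounded and measurable, and let $\varphi$ be continuous with compact support in $\cT^\circ\times\R^d$. Set
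\[
r(t,p,w)=\varphi(t,p)\Big(q(w)-\E\big[q(w_i)e(t,w_i)^\top\big]G(t)^{-1}e(t,w)\Big).
\]
The term in parentheses is orthogonal in $L^2(Q)$ to every entry of $e(t,\cdot)$. By \eqref{eq:ek}, condition \eqref{eq:orth} holds for every intensity. Lemma~\ref{lem:equiv} and the identification of $\theta(\nu)$ give $\E\int\alpha_i\,d\nu_{u_i}=0$. Integrating out $a_i$, this reads
\[
\E\int r(t,p,w_i)\,dM_{w_i}=0 .
\]
Define a vector $\kappa=(\kappa_0,\dots,\kappa_d)^\top$ of translation bounded measures by
\[
\kappa(dt,dp)=G(t)^{-1}\,\E\big[e(t,w_i)\,M_{w_i}(dt,dp)\big].
\]
By Fubini's theorem, the previous equation becomes
\[
\E\Big[q(w_i)\Big(\int\varphi\,dM_{w_i}-\int\varphi\;e(t,w_i)^\top d\kappa\Big)\Big]=0 .
\]
Since $q$ is arbitrary, the inner difference is zero almost surely. Letting $\varphi$ range over a countable family that determines Radon measures, we obtain
\begin{equation}\label{eq:rep}
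M_w=\sum_{k=0}^de_k(t,S_w(t))\,\kappa_k\qquad\text{for $Q$-almost every }w.
\end{equation}

\medskip\noindent\emph{Step 2: holding treatment $1$ fixed yields an identity on $\cO$.}
For continuous $\zeta:\R\to\R$ and smooth compactly supported $\chi:\R^d\to\R$, define
\[
F(w)=\sum_{k=0}^d\int\zeta(t_1)\,\chi\big(p-\nabla w(t)\big)\,e_k(t,S_w(t))\,d\kappa_k .
\]
By \eqref{eq:rep} and \eqref{eq:M}, for $Q$-almost every $w$,
\[
F(w)=\int\chi(a)\int\zeta(t_1)\,\nu_{w,a}(dt)\,da=0 .
\]
The functional $F$ is continuous on $C^2(\cT)$. It therefore vanishes on the support of $Q$, and in particular on $\cO$.

In the next two steps, each integrand has its support in a compact set that does not change with the limiting parameter. We may thus differentiate under the integral sign and pass to uniform limits. We also use the fact that a Radon measure on $\cT_0\times\R^d$ is zero if it annihilates all functions $\psi_0(t)\chi(p-\nabla w(t))$, with $\psi_0$ smooth and $\chi$ as above. This holds because the homeomorphism $(t,p)\mapsto(t,p-\nabla w(t))$ turns them into product test functions.

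\medskip\noindent\emph{Step 3: $\kappa_1=\dots=\kappa_d=0$.}
Let $w\in\cO$ and $\psi\in C^2(\cT)$. The derivative of $s\mapsto F(w+s\psi)$ at zero vanishes:
\begin{equation}\label{eq:var}
\sum_k\int\zeta(t_1)\Big\{e_k\,\nabla\chi\cdot\nabla\psi(t)+\chi\;De_k\big[\nabla^2\psi(t)\big]\Big\}\,d\kappa_k=0 .
\end{equation}
Here $\chi$ and its gradient are evaluated at $p-\nabla w(t)$, while $e_k$ and its derivative $De_k$ in $S$ are evaluated at $(t,S_w(t))$.

For smooth $\psi_0$ and $\omega>0$, apply \eqref{eq:var} to the two pairs
\[
(\zeta,\psi)=\big(\cos\omega t_1,\ \omega^{-2}\psi_0(t)\cos\omega t_1\big),\qquad
(\zeta,\psi)=\big(\sin\omega t_1,\ \omega^{-2}\psi_0(t)\sin\omega t_1\big),
\]
and add the results. As $\omega\to\infty$, the sum of the two terms $\zeta\nabla\psi$ tends uniformly to zero. The sum of the two terms $\zeta\nabla^2\psi$ tends uniformly to the matrix whose $(1,1)$ entry is $-\psi_0(t)$ and whose other entries are zero. Writing $\dot e_k=\partial e_k/\partial S_{11}$ and noting that $\dot e_0=0$, we get
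\[
\sum_{k=1}^d\int\psi_0(t)\,\chi(p-\nabla w(t))\,\dot e_k(t,S_w(t))\,d\kappa_k=0 .
\]
Since $\psi_0$ and $\chi$ are arbitrary,
\begin{equation}\label{eq:dot}
\sum_{k=1}^d\dot e_k(t,S_w(t))\,\kappa_k=0\qquad\text{for every }w\in\cO .
\end{equation}

The polynomial $\dot e_k(t,\cdot)$ is homogeneous of degree $k-1$. Let $H_-$ be $H$ without its first row and column. Differentiating \eqref{eq:ek} in $S_{11}$ at the identity matrix gives
\[
\det\big(I_{d-1}+bH_-(t)\big)=\det H(t)\sum_{k=1}^db^{d-k}\dot e_k(t,I_d).
\]
As $H_-(t)$ is positive definite, $\dot e_k(t,I_d)>0$ for $k=1,\dots,d$.

Suppose that some $\kappa_k$ with $k\geq1$ is nonzero, and let $\ell$ be the largest such index. In \eqref{eq:dot}, replace $w$ by $w-s|t|^2/2$, which is in $\cO$ for small $s$. This replaces $S_w(t)$ by $S_w(t)+sI_d$. Integrating against a test function $\varphi$ gives a polynomial in $s$ that vanishes near zero. Its coefficient on $s^{\ell-1}$ is $\int\varphi\,\dot e_\ell(t,I_d)\,d\kappa_\ell$, which must be zero for every $\varphi$. Since $\dot e_\ell(t,I_d)$ is positive and continuous, $\kappa_\ell=0$. This is a contradiction.

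\medskip\noindent\emph{Step 4: $\kappa_0$ does not depend on $p$.}
Fix $w\in\cO$ and take $\zeta=1$. By Steps 2 and 3, $\int\chi(p-\nabla w(t)-s\nabla\psi(t))\,d\kappa_0=0$ for small $s$. Differentiate twice in $s$, and polarize the resulting quadratic form in $\psi$. This gives
\[
\int\nabla\psi(t)^\top\,(\nabla^2\chi)\big(p-\nabla w(t)\big)\,\nabla\tilde\psi(t)\,d\kappa_0=0\qquad\text{for all }\psi,\tilde\psi\in C^2(\cT).
\]
For $\xi\in\R^d$, apply this to
\[
(\psi,\tilde\psi)=\omega^{-1}\big(\psi_0(t)\cos(\omega\xi\cdot t),\ \cos(\omega\xi\cdot t)\big)
\]
and to the same pair with sines. Adding the results and letting $\omega\to\infty$ yields
\[
\int\psi_0(t)\;\xi^\top(\nabla^2\chi)\big(p-\nabla w(t)\big)\,\xi\;d\kappa_0=0 .
\]
This holds for every $\xi$ and for every translate of $\chi$. The smooth function
\[
y\mapsto\int\psi_0(t)\,\chi\big(p-\nabla w(t)-y\big)\,d\kappa_0,\qquad y\in\R^d,
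\]
therefore has a zero Hessian and is affine. It is bounded because $\kappa_0$ is translation bounded, so it is constant.

As $\psi_0$ and $\chi$ are arbitrary, $\kappa_0$ is invariant under translations of $p$. For each Borel $A\subset\cT_0$, the measure $\kappa_0(A\times\cdot)$ is then a multiple of Lebesgue measure. Thus $\kappa_0(dt,dp)=\Lambda(dt)\,dp$, where $\Lambda(A)=\kappa_0(A\times[0,1]^d)$.

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{eq:rep} and Steps 3 and 4, $M_w(dt,dp)=\Lambda(dt)\,dp$ for $Q$-almost every $w$. Substituting $a=p-\nabla w(t)$ and using \eqref{eq:M} gives $\nu_{w,a}(dt)\,da=\Lambda(dt)\,da$. Hence $\nu_{w,a}=\Lambda$ for almost every $a$. Since $a_i$ has a density and is independent of $w_i$, we conclude that $\nu_{u_i}=\Lambda$ almost surely. \qed

\end{document}
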